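# A threshold proof for the subtree polytope and the extended formulation of convex recoloring on a tree

Claude

*Autonomous unpublished manuscript*

**Abstract** Chopra et al. (Math. Program. 165:529–548, 2017) gave a node-and-edge formulation of the convex recoloring problem on a tree and proved that its restriction to one color describes the convex hull of the subtrees of the tree. We give a one-paragraph proof of this theorem. The nodes and edges whose values reach a given threshold form a forest. As the threshold varies, the components of these forests decompose any feasible point into subtrees, and the total weight of the decomposition is exactly the left-hand side of the subtree inequality. No dynamic programming, duality or total unimodularity is needed. We also give short derivations of two known consequences: the facet description in the node variables, and the dominance of the formulation over all valid inequalities in the node variables of a single color.

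**Mathematics Subject Classification** 90C10 Integer programming · 90C27 Combinatorial optimization · 90C57 Polyhedral combinatorics

## 1 Introduction

Convex recoloring was introduced by Moran and Snir [10] in the study of phylogenetic trees. We follow the notation of Campêlo et al. [3] and Chopra et al. [4].

Let $T=(V,E)$ be a finite tree and let $\mathcal C=\{1,\dots,k\}$ be a set of colors. A *partial coloring* gives each node at most one color. It is *good* if the nodes of each color that is used induce a connected subgraph.

**Problem 1.1** (Convex Recoloring (CR) on a tree) Given a partial coloring of $T$ and nonnegative node weights, find a good coloring that maximizes the total weight of the colored nodes that keep their color.

The problem is NP-hard even on paths [10]. Campêlo et al. [3] formulated it with node variables and strengthened the formulation by star, path and tree inequalities. Chopra et al. [4] added edge variables and obtained a formulation of size $O(k|V|)$ that implies all of these inequalities. For later work on general graphs, see Moura et al. [11] and Lin et al. [8].

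The central polyhedral result of [4], Theorem 3.1 there, says that the constraints for a single color describe the polytope of subtrees of $T$. As noted in [4], this description has antecedents in [5–7,13]. It has been approached in three ways.

Korte, Lovász and Schrader [7] obtained the description in the node variables within the theory of greedoids. Wang, Buchanan and Butenko [13] studied the resulting inequalities on general graphs and independently obtained their dominance by the node-and-edge system. (For the arguments in [6,7,13] we rely on the accounts in [4,11].)

Conforti et al. [5, Theorem 2] described the polytope of nonempty subgraphs of an arbitrary graph. On a tree, the nonempty subtrees are the vertices of one of its faces. Their proof treats points with a node value of one by total unimodularity. It excludes other extreme points by a perturbation along a component of the edges of largest value. Among the proofs we know, this is the closest to ours.

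Chopra et al. [4] root the tree, write a dynamic program for the maximum weight subtree, turn the recursion into a linear program, dualize, and change variables. They then pass from exactness for every objective function to the statement about extreme points.

Our proof writes down the required convex combination. It is simpler than the proofs in [4,5] in three respects.

- It has no root, recursion, induction, case distinction or auxiliary linear program.
- Its only graph-theoretic input is that a nonempty tree has one more node than it has edges. It uses no result from linear programming.
- One identity yields the convex hull, its boundedness, and an explicit decomposition of each feasible point.

Decomposition by thresholds is a classical idea. It underlies the Lovász extension [9] and Stanley's treatment of the order polytope [12]. Boussicault et al. [2, Proposition 5.1] use it to show that the cone of nonnegative order-reversing functions on a poset is generated by the connected order ideals. Identity (8) below is that decomposition for the incidence poset of nodes and edges. Counting components over all thresholds is likewise familiar from Euler integration [1]. Our contribution is the observation that the subtree inequality says precisely that the weights in this decomposition sum to at most one. We have not seen the theorem proved in this way, and we claim no novelty for the theorem or its consequences.

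Section 2 recalls the formulations. Section 3 contains the proof and can be read on its own. Section 4 derives the facet description and the dominance results, and Sect. 5 concludes.

## 2 Two formulations of convex recoloring on a tree

The binary variable $x_{ut}$ indicates that node $u$ receives color $t$. We write $x^t=(x_{ut}:u\in V)$ and let $P_x(T,\mathcal C)$ be the convex hull of the vectors $x$ of good colorings. Both formulations maximize the same linear function of $x$, so we state only their constraints.

### 2.1 The conventional formulation

The formulation of [3] consists of the *packing inequalities* and the *convexity constraints*

$$\sum_{t\in\mathcal C}x_{ut}\le 1\qquad\text{for } u\in V,\tag{1}$$

$$x_{ut}-x_{ht}+x_{vt}\le 1\qquad\text{for } t\in\mathcal C,\ u,v\in V,\ h \text{ interior to the } u\text{–}v \text{ path}.\tag{2}$$

### 2.2 The extended formulation

The formulation of [4] has an additional binary variable $y_{et}$ for each edge $e$ and color $t$. It keeps (1) and replaces (2) by the *subtree inequalities* and the *node-edge inequalities*

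$$\sum_{u\in V}x_{ut}-\sum_{e\in E}y_{et}\le 1\qquad\text{for } t\in\mathcal C,\tag{3}$$

$$y_{et}\le x_{ut}\qquad\text{for } t\in\mathcal C,\ e\in E,\ u\in e.\tag{4}$$

Its LP-relaxation is given by (1), (3), (4) and $x,y\ge0$. We denote the projection of this relaxation onto the node variables by $Q_x$.

## 3 The one-color subproblem: decomposing a point into subtrees

Fix a color and drop its index. Let $P_{xy}$ be the set of vectors $z=(x,y)\in\mathbb R^{V\cup E}$ such that

$$f(z):=\sum_{u\in V}x_u-\sum_{e\in E}y_e\le 1,\tag{5}$$

$$y_e\le x_u\qquad\text{for } e\in E,\ u\in e,\tag{6}$$

$$x,y\ge 0.\tag{7}$$

This is the system (16)–(19) of [4]. A *subtree* is a connected subgraph of $T$, and as in [4] we allow the empty subtree. The characteristic vector $\chi^S$ of a subtree $S$ is $1$ on its nodes and edges and $0$ elsewhere. It satisfies (6) and (7), and $f(\chi^S)=1$ when $S$ is nonempty. Hence the convex set $P_{xy}$ contains every $\chi^S$. The next paragraph proves that it contains nothing but their convex combinations.

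Let $z\in P_{xy}$. For $s>0$, let $H_s$ consist of the nodes and edges $a$ with $z_a\ge s$. By (6), $H_s$ is a subgraph of $T$, so its components are subtrees. For each nonempty subtree $S$, put

$$\lambda_S=\text{the total length of }\{s>0: S\text{ is a component of }H_s\}.$$

This set is a finite union of bounded intervals, since $H_s$ changes only at the coordinates of $z$ and is empty beyond the largest one. A node or edge $a$ lies in exactly one component of $H_s$ when $0<s\le z_a$, and in none when $s>z_a$. Thus $z_a=\sum_{S\ni a}\lambda_S$, that is,

$$z=\sum_{S\neq\emptyset}\lambda_S\,\chi^S.\tag{8}$$

Applying the linear function $f$ to (8) gives

$$\sum_{S\ne\emptyset}\lambda_S=f(z)\le 1.\tag{9}$$

Giving the remaining weight $1-f(z)$ to the empty subtree makes (8) a convex combination.

So $P_{xy}$ is the convex hull of the vectors $\chi^S$. Each of them is extreme in $P_{xy}$, because it is already extreme in the unit cube. This proves the theorem.

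**Theorem 3.1** (Chopra et al. [4, Theorem 3.1]) *For every finite tree $T$, the system (5)–(7) defines a polytope whose extreme points are exactly the characteristic vectors of the subtrees of $T$, including the empty one.*

For example, take the path $1,2,3$ with $x=(0.6,\,0.3,\,0.5)$, $y_{12}=0.3$ and $y_{23}=0.2$.

| Threshold $s$ | Node sets of the components of $H_s$ |
|---|---|
| $(0,\,0.2]$ | $\{1,2,3\}$ |
| $(0.2,\,0.3]$ | $\{1,2\}$, $\{3\}$ |
| $(0.3,\,0.5]$ | $\{1\}$, $\{3\}$ |
| $(0.5,\,0.6]$ | $\{1\}$ |

The subtrees on $\{1,2,3\}$, $\{1,2\}$, $\{1\}$ and $\{3\}$ receive weights $0.2$, $0.1$, $0.3$ and $0.3$. These sum to $0.9=f(z)$.

## 4 The extended formulation compared with formulations in the node variables

### 4.1 The facets of the subtree polytope in the node variables

Let $P_x$ be the projection of $P_{xy}$ onto the $x$ variables. By Theorem 3.1, it is the convex hull of the characteristic vectors of the node sets of subtrees.

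An *orientation* $\sigma$ selects an end $\sigma(e)$ of each edge $e$ as its head. Its *indegree inequality* is

$$g_\sigma(x):=\sum_{u\in V}x_u-\sum_{e\in E}x_{\sigma(e)}=\sum_{u\in V}\bigl(1-|\sigma^{-1}(u)|\bigr)x_u\le 1.\tag{10}$$

For the orientation directed away from a node $r$, the left-hand side is $x_r$.

**Theorem 4.1** (Korte, Lovász and Schrader [7]) *The polytope $P_x$ is described by $x\ge0$ and the inequalities (10). Every inequality (10) defines a facet.*

*Proof* Given $x\ge0$, the choice of $y$ that minimizes $f$ subject to (6) and (7) is $y_{uv}=\min(x_u,x_v)$. The resulting value is $\max_\sigma g_\sigma(x)$, attained by directing each edge toward an end of smaller value, as in the separation rule of [4]. This proves the description.

Now fix $\sigma$. It has no directed cycle, so there is a positive vector $\bar x$ that strictly decreases along every arc. Then $g_\sigma(\bar x)>g_\tau(\bar x)$ for every orientation $\tau\ne\sigma$. In particular, $g_\sigma(\bar x)\ge\bar x_r>0$ for any node $r$, so we may scale $\bar x$ to have $g_\sigma(\bar x)=1$. All other inequalities of the description are strict at $\bar x$. Hence, near $\bar x$, the polytope $P_x$ coincides with the half-space $g_\sigma(x)\le1$, and this inequality defines a facet. □

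### 4.2 Dominance over single-color inequalities

Call a linear inequality *single-color* if it involves only the variables $x^t$ for one color $t$. The convexity constraints (2) and the star, path and tree inequalities of [3] are valid single-color inequalities (see also [11, Sect. 2.1]). The next theorem therefore contains the dominance results of [4, Sect. 4.2], without a separate argument for each family.

**Theorem 4.2** *On a tree, $Q_x$ is exactly the set of vectors that satisfy the packing inequalities (1) and all single-color inequalities valid for $P_x(T,\mathcal C)$.*

*Proof* In a good coloring, the nodes of color $t$ form the node set of a subtree. Every subtree arises in this way, since the other nodes may be left uncolored. So an inequality in $x^t$ is valid for $P_x(T,\mathcal C)$ if and only if it is valid for $P_x$. A vector $x$ therefore satisfies all valid single-color inequalities if and only if $x^t\in P_x$ for every $t$. The edge variables of different colors share no constraint, so these conditions together with (1) say exactly that $x\in Q_x$. □

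The point $\bar x$ from Theorem 4.1 also shows that the dominance can be strict. A *source* of an orientation is a node of indegree zero. For $k\ge2$, the following statement is also a consequence of the facet classification in [11, Theorem 3].

**Theorem 4.3** *Let $t$ be a color and let $\sigma$ be an orientation of $T$ with at least two sources. Consider a finite system consisting of (1) and of single-color inequalities valid for $P_x(T,\mathcal C)$. If it contains no positive multiple of $g_\sigma(x^t)\le1$, then its solution set strictly contains $Q_x$.*

*Proof* Containment follows from Theorem 4.2. Take $\bar x$ as in the proof of Theorem 4.1. Since $\sigma$ has two sources, it differs from the orientation directed away from any one node $r$. Hence $\bar x_r<1$ for all $r$. Since $P_x$ is a half-space near $\bar x$, the only nontrivial valid inequalities tight at $\bar x$ are the positive multiples of $g_\sigma(x)\le1$.

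Put $x^t=(1+\varepsilon)\bar x$ and set all other variables to zero. The inequalities for the other colors hold because $0\in P_x$. For small $\varepsilon>0$, the packing inequalities and the given inequalities for color $t$ hold as well. But $g_\sigma(x^t)=1+\varepsilon$, so $x\notin Q_x$. □

For instance, take the tree with edges $13,23,43,45,65,75$ and direct every edge toward node $3$ or node $5$. The inequality (10) is

$$x_1+x_2+x_4+x_6+x_7-2x_3-2x_5\le1 .$$

Chopra et al. [4, Sect. 4.2.2] point out that it is not a star, path or tree inequality, and it is not of the form (2). By Theorem 4.3, on this tree the extended formulation is strictly stronger than the conventional one with all three families added.

## 5 Concluding remarks

The node-edge inequalities make every threshold set a subgraph, and the subtree inequality bounds the total weight of the components. These two observations are the whole proof of Theorem 3.1.

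The argument never uses the connectivity of $T$, so Theorem 3.1 holds for forests as well. It also preserves integrality. If $m$ is a positive integer and $z$ is an integer point of $mP_{xy}$, then every $\lambda_S$ is an integer and $\sum_S\lambda_S=f(z)\le m$. Thus $z$ is a sum of at most $m$ characteristic vectors of nonempty subtrees.

On a graph with cycles, (8) still decomposes $z$ into connected subgraphs. However, $f(\chi^S)\le0$ whenever such a subgraph $S$ contains a cycle, so (9) can fail. Also, the decomposition treats each color separately. It does not make the relaxation integral for several colors, where fractional extreme points already occur with two colors on a three-node path [4, Sect. 6].
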